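# A Short Correctness Proof for Context-Sensitive Temporal Probability Model Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo, Haddawy and Helwig answer queries to a context-sensitive temporal knowledge base by constructing a Bayesian network. Their main theorem says that this procedure is sound and complete. We derive the theorem from three elementary lemmas: a symmetry argument bounds the length of chains of influence, one induction identifies the distribution of the supporting network, and another shows that backward chaining builds it. Domains may be infinite, queries may contain variables, and the irrelevant part of the knowledge base may be cyclic. We also prove the companion theorems on the induced distribution and on acyclic, allowed knowledge bases. No completeness theorem for resolution is used.

## 1 Introduction

A probabilistic knowledge base can describe far more random variables than any one query needs. Model construction exploits this by chaining backwards from the query and the evidence and evaluating only the network it meets. To trust the result, we must know that the search stops, that it misses no influence, and that the omitted variables cannot change the answer.

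Ngo, Haddawy and Helwig [9] state such a guarantee for their Q-procedure, in a language with time, contexts and combining rules. Their Theorem 2 asserts soundness and completeness, given a correct context prover. Their Theorem 3 draws the same conclusion from syntactic conditions, and their Theorem 1 says that finitely many relevant variables have a unique induced distribution. Published arguments for results of this kind draw on d-separation [5], on projective families of distributions and SLD trees [6], or on the completeness of tabled resolution [14].

Our aim is to prove all three theorems directly. The main observation is that the absence of cycles among the relevant variables already bounds the length of every chain of influence, even over infinite domains. The semantics and the procedure can then both be handled by ordinary induction. Beyond definitions, we use only most general unifiers and the basic facts about measures on countable products of finite sets.

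Two points in [9] have to be made precise. Its independence assumption must apply to conjunctions of atoms. Its procedure, which is described only in prose, needs a guard against loops if it is to halt on cyclic knowledge bases. We show by example that Theorem 2 fails without either provision. Our guard is a depth limit, and we also prove the unguarded procedure correct whenever it halts, as it always does under the hypotheses of Theorem 3.

We begin with a small example. We then recall the language and its semantics, present the procedure, and prove it correct, keeping the theorem numbers of [9]. We close by returning to the example and discussing earlier work.

## 2 A Small Treatment Domain

Our example is a toy version of the cardiac arrest domain of [9]. A patient's heart rhythm is normal (*nsr*) or fibrillating (*vf*), and defibrillation is a context:

$$
\begin{aligned}
&P(rhythm(x,0,vf))=.8\\
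&P(rhythm(x,t,vf)\mid rhythm(x,t-1,nsr))=.1\\
&P(rhythm(x,t,vf)\mid rhythm(x,t-1,vf))=.4\ \leftarrow\ DFIB(x,t-1)\\
&P(rhythm(x,t,vf)\mid rhythm(x,t-1,vf))=.9\ \leftarrow\ \neg DFIB(x,t-1)
\end{aligned}
$$

Four more sentences give the complementary probabilities for *nsr*. The variable $x$ ranges over an infinite set of persons.

## 3 The Representation Language

Atoms are either context atoms (*c-atoms*) or probabilistic atoms (*p-atoms*). Their arguments range over types, which are disjoint, nonempty, countable sets of constants. A time argument ranges over the integers and may have the form $t+k$. As in [9], there are no other function symbols.

The last argument of a p-atom is its *value*, drawn from a finite declared set. Deleting it from $A$ leaves the *pattern* $obj(A)$. A ground pattern is an *object*, and we write a ground p-atom as $X=v$.

A knowledge base $KB$ has, besides its declarations, three finite parts.

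- The probabilistic base $PB$ consists of sentences $(P(A_0\mid A_1,\dots,A_n)=\alpha)\leftarrow L_1,\dots,L_m$. The p-atom $A_0$ is the *consequent*, the other $A_i$ are the *antecedents*, and the context literals $L_j$ form the *context*. A ground sentence is said to be *for* the object of its consequent.
- The context base $CB$ is a normal logic program on c-atoms. It is *acyclic*: ground atoms have levels in $\mathbb N$, and in each ground clause instance the head has a higher level than every atom of the body.
- The combining rules merge a coherent set of ground, context-free sentences with a common consequent into one sentence. *Coherent* means that the antecedents give no object two values.

An inference problem supplies a finite set $C$ of c-atoms, evidence $E$, a query atom $Q$ and a time window $[\iota,\tau]$. The value of $Q$ is a variable, and its other arguments may be variables too. The procedure of [9] starts by listing the ground instances of the evidence, so we identify $E$ with this finite, coherent list. Its timed atoms lie in the window. Untimed atoms always count as lying in the window.

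**Definition 1** *A scheme is obtained from a sentence of PB by instantiating the variables in the time and value arguments of its p-atoms, so that all its p-atoms lie in the window.*

There are finitely many schemes. Their ground instances are exactly those ground instances of $PB$ whose p-atoms lie in the window.

## 4 Declarative Semantics

### 4.1 Context

Contexts are evaluated in the Herbrand model of the completion of $C\cup CB$. By recursion on levels, this model exists and is determined by the rule

$$\text{a ground c-atom holds iff it heads a ground clause instance whose body holds.}\tag{1}$$

### 4.2 The Relevant Knowledge Base

Consider the least set of objects with two properties. It contains the evidence objects, and it contains the consequent object of any ground instance of $PB$ whose context holds and whose antecedent objects it contains. Let $R$ be the part of this set in the window. In the notation of [9], $R$ is the set of objects of $(\iota,\tau)$-RAS.

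**Definition 2** *A ground instance of a scheme is relevant if its context holds and its antecedent objects lie in $R$. Deleting its context gives a relevant sentence. The antecedent objects of the relevant sentences for $X$ are its parents, $pa(X)$.*

The consequent object of a relevant sentence lies in $R$. We make $R$ a directed graph by drawing edges from parents to children.

Applying the combining rules to the maximal coherent sets of relevant sentences with a common consequent gives the combined base, $(\iota,\tau)$-CRPB. By the convention of [9, §4.2], a combined sentence for $X$ mentions every direct influence on $X$. So $pa(X)$ is finite. Moreover, a combined sentence for $X=v$ given an assignment $u$ to $pa(X)$ is unique, since it must come from all the relevant sentences for $X=v$ that agree with $u$.

All three theorems suppose that the combined base is *completely quantified* and *consistent* [9, Definitions 5 and 9], and we suppose this throughout. In our notation the conditions are:

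- **(H1)** Every $X\in R$ has a relevant sentence.
- **(H2)** The combined sentences for $X$ fill a link matrix $p_X(v\mid u)$, with $\sum_v p_X(v\mid u)=1$ for each assignment $u$ to $pa(X)$.
- **(H3)** The graph on $R$ has no directed cycle.

Call a constant *named* if it is a time point or occurs in $KB$, $C$ or $E$. The *shape* of an object is obtained by replacing its distinct unnamed constants by markers $*_1,*_2,\dots$ in order of first occurrence. The objects in the window have finitely many shapes. Let $K$ be their number, which can be computed from the input.

**Lemma 1** *A directed path in $R$ has at most $K$ nodes. Hence every object in $R$ has finitely many ancestors.*

**Proof.** A longer path would lead from some $X$ to some $X'$ of the same shape. Then $X'=\pi X$ for a type-preserving permutation $\pi$ of finitely many unnamed constants. This permutation fixes $KB$, $C$ and $E$, so it preserves the truth of contexts, the set $R$ and the edges. There are therefore paths
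$$X\rightsquigarrow \pi X\rightsquigarrow\pi^2X\rightsquigarrow\cdots.$$
Since $\pi$ has finite order, they return to $X$, contrary to (H3). The second claim follows because parent sets are finite. ∎

The *height* $h(X)$ is the number of nodes on a longest path ending at $X$. Thus $1\le h(X)\le K$, and parents are lower than their children.

### 4.3 The Independence Assumption

A possible model assigns a value to each object of $R$. We consider distributions on the product σ-algebra of the possible models. A distribution is *induced* if it satisfies the combined sentences and makes each object independent of its non-descendants, given its parents. Equivalently,

$$P(X=v,\ w)=p_X(v\mid w)\,P(w)\tag{2}$$

for every assignment $w$ to a finite subset of $R$ that includes $pa(X)$ and excludes $X$ and its descendants. Here $p_X$ reads only the parents' values in $w$. The case where $w$ assigns just the parents expresses the combined sentences, and the other cases express independence.

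**Example 1** *Assumption 1 of [9] is worded for one non-descendant at a time, but the remark after it, equating it with d-separation, shows that (2) is intended. The weaker reading would make the theorems false. Three parentless fair bits could then be independent, or could satisfy $c=a\oplus b$, and $P(c\mid a,b)$ would be undetermined.*

### 4.4 Model Theory

Call $N\subseteq R$ *closed* if it contains the parents of its members.

**Lemma 2** *If $P$ is induced and $w$ is an assignment to a finite closed set $N$, then*
$$P(w)=\prod_{X\in N}p_X(w_X\mid w).$$

**Proof.** The empty case is trivial. Otherwise choose $X\in N$ of greatest height. No descendant of $X$ lies in $N$, so $N\setminus\{X\}$ is closed and (2) splits off the factor for $X$. Apply induction to $N\setminus\{X\}$. ∎

The next theorem is stated in [9] for finite $R$, but that restriction is unnecessary.

**Theorem 1** *There is exactly one induced distribution.*

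**Proof.** By Lemma 1, each finite subset of $R$ lies in a finite closed set. So Lemma 2 determines all finite marginals, which gives uniqueness.

For existence, take independent random variables $\xi_{X,u}$ with laws $p_X(\cdot\mid u)$. In order of height, give $X$ the value $\xi_{X,u}$, where $u$ is the assignment its parents have received. The event $w$ in (2) depends only on variables $\xi_{Y,u'}$ with $Y\ne X$. On that event $X=\xi_{X,u}$, where $u$ is the restriction of $w$ to $pa(X)$. Independence gives (2). ∎

**Definition 3** *A probability vector $\alpha$ is a correct answer for an object $X$ if the induced distribution satisfies*
$$P(X=v,\ E)=\alpha_v\,P(E)\quad\text{for all values } v.\tag{3}$$

An object outside $R$ has no answer when $P(E)>0$, since none of its atoms is true in any possible model and (3) would force $\alpha=0$. When $P(E)=0$, equation (3) is vacuous. In that case too we speak of answers only for the members of $R$, which are the random variables of the model.

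## 5 Query Answering Procedure

We now write out the procedure described in [9, §5]. It keeps a set $L$ of ground sentences and a network NET, both initially empty. Its recursive part takes a pattern $A$ and a depth limit $d\in\mathbb N\cup\{\infty\}$. The choice $d=\infty$ gives unguarded backward chaining.

**BUILD-NET$(A,d)$**

1. If $d=0$, return the empty set.
2. For each scheme, renamed apart, unify its consequent pattern with $A$ if possible. Then solve its subgoals one after another, in any order, branching over the answers and applying each answer to the whole scheme.
   - The context goes to the context prover, as one query or several.
   - An antecedent pattern $B$ is answered by matching it with each object returned by BUILD-NET$(B,d-1)$.
3. When a branch has solved all its subgoals, delete its context and store all ground instances of the remaining sentence in $L$. Their consequent objects are *found* by this call.
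4. For each object found, COMBINE its sentences in $L$ by the combining rules, and write the resulting links and matrix at its node in NET. Return the objects found.

**Q-procedure** calls BUILD-NET with limit $d$ on each evidence object and on $obj(Q)$. It takes the *supporting network*, consisting of the returned objects and their ancestors in NET, and updates it on $E$ by any exact algorithm. It reports the posterior of each returned instance of $obj(Q)$. If $E$ has probability zero, any probability vector may be reported.

We use the usual lifting property of step 2.

> **(L)** Let $S$ be a ground instance of a scheme, with consequent object an instance of $A$. Then some branch begins with $S$ as an instance. If the answers to its next subgoal cover the corresponding ground subgoal of $S$, then some continuation still has $S$ as an instance.

The first part holds because the unifier is most general. The second holds because an answer binds only variables of its own subgoal, and any new variables it introduces are fresh.

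### The Correctness of Q-procedure

Besides (H1)–(H3), Theorem 2 of [9] has two hypotheses.

- **(F)** COMBINE generates only finite sets of sentences. Since it is to produce sentences for each object found, this means that no call finds infinitely many objects.
- **(P)** The context prover is sound and complete for each query $G$ put to it. That is, it returns a finite list of substitutions $\sigma$, and the ground instances of the $G\sigma$ are exactly the ground instances of $G$ that hold.

**Lemma 3** *Assume (P).*

*(a) Every stored sentence is relevant, so every found object lies in $R$.*

*(b) Suppose BUILD-NET$(A,d)$ halts, and $X\in R$ is an instance of $A$ with $h(X)\le d$. Then $X$ is returned, and $L$ then contains every relevant sentence for $X$ and for its ancestors.*

**Proof.** (a) Use induction on the order of storing. A stored sentence comes from a ground instance of a scheme whose context holds, by (P). Its antecedent objects were found earlier, so they lie in $R$.

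(b) Use induction on $h(X)$. Take any relevant instance $S$ for $X$ and follow it through step 2 by (L). Its context is covered by (P). Each of its antecedent objects $Y$ is an instance of the pattern called for it, and $h(Y)\le h(X)-1\le d-1$. By induction that call returns $Y$, and the relevant sentences for $Y$ and its ancestors are stored. So the branch finishes and stores the sentence of $S$.

Every parent of $X$ occurs in some such $S$, which accounts for all the ancestors. By (H1) at least one $S$ exists, so $X$ is returned. ∎

**Theorem 2** *Let the $(\iota,\tau)$-CRPB be completely quantified and consistent, and assume (F) and (P). For $K\le d<\infty$, Q-procedure halts and is*

1. *sound: each reported answer is correct;*
2. *complete: each ground instance of $obj(Q)$ that has an answer is reported.*

*Both conclusions also hold for every halting run with $d=\infty$.*

**Proof.** For finite $d$, halting follows by induction on $d$. A call tries finitely many schemes, each has finitely many subgoals, and each subgoal has finitely many answers by (F) and (P).

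Consider any halting run with $d\ge K$. All heights are at most $K$, so by Lemma 3 the top-level calls return exactly the evidence objects and the instances of $obj(Q)$ in $R$. Only members of $R$ have answers, which proves completeness.

Let $N$ consist of these objects and their ancestors in $R$. It is closed, and it is finite by Lemma 1. By Lemma 3, the sentences finally stored for any $X\in N$ are exactly its relevant sentences. Each storing for $X$ is followed by step 4 for $X$, so its node ends with parents $pa(X)$ and matrix $p_X$.

The supporting network thus has node set $N$ and joint distribution $\prod_{X\in N}p_X$. By Lemma 2 this is the marginal of the induced distribution on $N$. Both sides of (3) involve only objects of $N$, so the reported answers are correct. ∎

### Acyclic and Allowed Knowledge Bases

Now let the context prover be SLDNF, run for all answers. It performs the recursion of step 2 on the clauses of $C\cup CB$, and a ground literal $\neg B$ succeeds exactly when the call $B$ ends with no answer. We can therefore treat schemes and clauses together as *rules*. The head of a scheme is its consequent pattern, and its antecedent patterns count as positive subgoals.

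$PB$ is *acyclic* if objects have levels in $\mathbb N$ that decrease from consequent to antecedents in every ground instance of a scheme. The problem is *allowed* [7] if every variable of a rule occurs in a positive subgoal. Head variables are exempt in clauses for a predicate that is only ever called under negation. Variables of finite type may also be exempted, by instantiating them in advance. As usual, a negative literal is selected only after the positive subgoals that bind its variables.

**Theorem 3** *Let PB and CB be acyclic, the problem allowed, and the $(\iota,\tau)$-CRPB completely quantified and consistent. Then Q-procedure halts and is sound and complete for every $d\ge K$, including $d=\infty$.*

**Proof.** We verify halting, (F) and (P), and apply Theorem 2.

*Groundness.* By allowedness and induction along the run, every selected negative literal is ground and every finished branch is ground. Indeed, the answers to positive subgoals come from branches finished earlier, and exempt head variables are bound by a ground call. So SLDNF never flounders, and each finished branch yields just one answer.

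*Halting.* A call whose subcalls all halt has finitely many branches, so it halts too. A non-halting run therefore contains an infinite chain of nested calls $A_0,A_1,\dots$. Context calls never lead back to $PB$, so after dropping an initial segment we may assume that the chain uses only schemes or only clauses.

Let $\theta_i$ be the substitution accumulated by the call $A_{i-1}$ when it calls $A_i$. Some rule instance then has head $A_{i-1}\theta_i$ and has $A_i$ in its body. Hence every ground instance of $A_0\theta_1\cdots\theta_k$ begins a descent through $k$ ground rules, and so has level at least $k$.

In our language, a substitution either reduces the number of variables of an atom or merely renames and shifts them. In the latter case the set of ground instances is unchanged. The nonempty sets of ground instances of $A_0\theta_1\cdots\theta_k$ are thus eventually constant. A member of the final set would have level at least $k$ for every $k$, which is impossible. So the run halts, and (F) follows.

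*Property (P).* Use induction on the finite tree of context calls. In a call $A$, every subgoal receives exactly its true ground instances as answers. For a negative subgoal this is because it is ground. By (L), applied to clauses, the finished branches are exactly the ground clause instances whose head is an instance of $A$ and whose body holds. By (1), their heads are exactly the instances of $A$ that hold. A conjunctive query is treated like a clause body. ∎

## 6 Application

In the domain of Section 2, take the window $[0,2]$, the context $DFIB(john,0)$ and the evidence $rhythm(john,0,vf)$. We ask for John's rhythm at time 2. The set $R$ is infinite, but there are only $K=6$ shapes, since there are three times and a person is either John or unnamed. All calls are ground, and Theorem 2 applies. The supporting network is the chain of John's three rhythm variables, and the probability of fibrillation at time 2 is $.4\times.9+.6\times.1=.42$.

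Now add a binary object $r$, with the sentences
$$P(r(v)\mid r(w))=.5,\qquad P(rhythm(x,0,v)\mid r(w))=.5.$$
The object $r$ is not in $R$, so the combined base and the correct answer are unchanged. Unguarded chaining nevertheless calls $r$ forever, while the run with $d=6$ still reports $.42$. Some guard is therefore needed for completeness in the generality of Theorem 2.

## 7 Related Work

The framework and the three theorems are due to Ngo, Haddawy and Helwig [9], who state them without proofs. The closest treatments are the journal papers of Ngo and Haddawy [8] and of Ngo, Haddawy, Krieger and Helwig [10]. Sato and Kameya [12] describe the soundness and completeness result of [8] as covering acyclic programs over finite domains. We did not have the full texts of [8] and [10], so our comparisons of method are with the following papers.

Haddawy [5] proves network generation correct for ground queries, without contexts or combining rules. He passes from d-separation to the chain rule, and Lemma 2 is the chain rule step applied to a closed set. That the remaining nodes can be ignored is Shachter's observation about barren nodes [13]. Kersting and De Raedt [6] justify supporting networks in a richer language, with function symbols and continuous variables. They require finite ancestor sets and construct the distribution from its finite marginals. Here finiteness is a consequence of Lemma 1, and the distribution is sampled directly. Shen, Yang, You and Yuan [14] handle recursive loops over finite domains, relying on the well-founded semantics and on the soundness and completeness of SLG-resolution. For the theorems of [9], Lemmas 1 and 3 take the place of that theory.

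Several of our ingredients are familiar. Representing a network by independent choices, one for each row of each link matrix, follows Poole [11]. The permutation argument of Lemma 1 is standard in the study of orbit-finite sets [2]. Reading a finite computation against the completion goes back to Clark [4], and the groundness argument is that of Lloyd [7]. The termination and completeness of SLDNF on acyclic programs are due to Apt and Bezem [1] and Cavedon [3], and the proof of Theorem 3 reproves the case it needs. Our contribution is the short route through these ideas, in which one bound on height gives the existence of the distribution, the halting of the search and its completeness.
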